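# Choosing the Order in Higher Order Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou and Belkin (2011) regularize semi-supervised learning with a power $L^m$ of the graph Laplacian, select $m$ by validation, and leave open whether there is another way. We study the number of extra labels needed to select $m$, which is governed by the VC dimension of the classifiers obtained as $m$ varies.

Over weighted graphs with $n$ vertices and two labels, the largest VC dimension is $(1+o(1))\log_2 n$. With more labels, we construct graphs on which one prediction changes sign $n^{\Omega(\log n)}$ times along the integer orders, and on which every selection rule needs $\Omega(\log^2 n)$ extra labels. These graphs have finely tuned weights and use very large orders. For the unnormalized Laplacian with weights in $[0,1]$, independent uniform noise of size $e^{-n}$ reduces the dimension to $O(\log n)$ with high probability, for all labeled sets at once, and this is sharp.

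In the worst case our upper bound is only $O(n)$. We prove that improving it to $n^{o(1)}$ would establish Valiant's conjecture on the permanent and the determinant.

## 1 Introduction

Iterated Laplacian regularization is a method for semi-supervised learning (SSL) that solves

$$\min_f\ \sum_{x_i\in X_L}(f(x_i)-y_i)^2+\mu f^TL^mf, \tag{1}$$

where $L$ is a graph Laplacian and $X_L$ is the labeled set. For $m=1$ the solution can degenerate to a constant with spikes (Nadler et al., 2009). Zhou and Belkin (2011) proposed taking $m$ above half the intrinsic dimension. They found that the value of $m$ has a large effect on accuracy, and closed their paper with the problem of choosing it without validation.

Later analyses of (1) treat a prescribed order (Dunlop et al., 2020; García Trillos et al., 2022; Weihs and Thorpe, 2023). The cost of tuning has been studied for other parameters of graph SSL. Balcan and Sharma (2021) obtain pseudo-dimension $\Theta(\log n)$ for the radius of a neighborhood graph and $\Theta(n)$ for a Gaussian bandwidth. Du et al. (2025) keep the graph fixed and obtain $\Theta(\log n)$ for three families of label propagation algorithms. We know of no earlier bound for the order $m$.

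In this paper, we show that the logarithmic behavior of those three families fails for $m$. The reason is that (1) can evaluate any algebraic branching program whose edge weights are exponentials in $m$ (Theorem 4). This gives a lower bound for every selection rule (Theorem 6 and Corollary 7). It also shows that a good worst-case guarantee for validation would imply a lower bound for the permanent (Theorem 9). After a very small random perturbation of the weights, however, the logarithmic bound holds for any number of labels (Theorem 8).

Several ideas come from other subjects. Lemma 5 is a variant of the recursion for parametric shortest paths due to Carstensen (1983); see also Mulmuley and Shah (2001) and Gajjar and Radhakrishnan (2019). Deriving hardness of the permanent from bounds on real zeros is an idea of Koiran (2011), and sums with quadratic exponents are used in a related way by Koiran et al. (2015). Theorem 8 is a smoothed analysis in the sense of Spielman and Teng (2004). The Lasso path has a similar contrast between its worst case and its smoothed case (Mairal and Yu, 2012; Li and Singer, 2018).

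### 1.1 Problem Setup

Let $W$ be the symmetric nonnegative weight matrix of a connected graph on $n$ vertices. Let $D$ be its degree matrix and $L=D-W$. An *instance* consists of this graph, a set $X_L$ of $l\ge1$ vertices, and labels $y\in\{\pm1\}^l$.

We fix $\mu>0$ throughout. Constants may depend on $\mu$, and $\log$ is the natural logarithm. For real $m\ge1$ the solution of (1) is

$$f_m=(S+\mu L^m)^{-1}Y,$$

where $S$ is the diagonal indicator matrix of $X_L$ and $Y$ extends $y$ by zero. Put $h_m(x)=1$ if $f_m(x)>0$, and $h_m(x)=-1$ otherwise.

### 1.2 Problem of Choosing the Order

The *VC dimension* of an instance is the largest number of unlabeled vertices on which the classifiers $h_m$ realize all sign patterns. If it equals $\nu$, then validation on $v$ independent examples has expected error within $O(\sqrt{\nu/v})$ of the best order; see, e.g., Anthony and Bartlett (1999).

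Let $V(n,l)$ be the largest VC dimension of an instance with at most $n$ vertices and at most $l\le n$ labels. Write $V(n)=V(n,n)$.

A vertex $x$ has $Z$ *flips* if $h_m(x)$ alternates along some sequence $m_0<\dots<m_Z$. Suppose no vertex has more than $Z\ge2$ flips, and list in increasing order $2^\nu$ orders that shatter $\nu$ vertices. Consecutive orders disagree at one of these vertices, so $2^\nu\le1+\nu Z$. Hence

$$\nu\le\log_2Z+\log_2\log_2Z+O(1). \tag{2}$$

If $m\mapsto f_m(x)$ has $z$ zeros, then $x$ has at most $2z$ flips.

## 2 The Solution as a Function of the Order

In this section, we record two formulas for $f_m$ and the upper bound obtained by counting terms.

### 2.1 Green's Function Form

Let $G_m=(L^m)^+$ and $\alpha=(Y-Sf_m)/\mu$. Then $L^mf_m=\alpha$, so $\alpha$ is orthogonal to $\mathbf 1$ and $f_m=G_m\alpha+c\mathbf 1$ for a scalar $c$. The vector $\alpha$ is supported on $X_L$.

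Write $\Sigma=G_m+\mu I$, and let the subscript $L$ denote restriction to $X_L$. For unlabeled $x$,

$$\Sigma_{LL}\alpha+c\mathbf 1=y,\qquad \mathbf 1^T\alpha=0,\qquad f_m(x)=\Sigma_{xL}\alpha+c. \tag{3}$$

System (3) defines a prediction for any symmetric $\Sigma$ such that $\Sigma_{LL}$ is positive definite on $\mathbf 1^\perp$. This prediction is continuous in $\Sigma$. It is unchanged when $\Sigma$ is multiplied by a positive scalar.

### 2.2 Eigenvector Expansion

Let $(\lambda_k,\phi_k)$ be orthonormal eigenpairs of $L$, with $\lambda_1=0$. For $I\subset\{1,\dots,n\}$, let $\Phi_I$ be the matrix whose columns are the vectors $\phi_k$, $k\in I$, restricted to $X_L$. Let $\phi_I(x)=(\phi_k(x))_{k\in I}$, and define

$$c_I(x)=-\det\begin{pmatrix}\Phi_I^T\Phi_I&\Phi_I^Ty\\ \phi_I(x)^T&0\end{pmatrix}
=\phi_I(x)^T\operatorname{adj}(\Phi_I^T\Phi_I)\,\Phi_I^Ty. \tag{4}$$

Since $\|\Phi_I\|\le1$, we have $|c_I(x)|\le\sqrt n$. The first $|I|$ rows of the determinant have rank at most $l$, so $c_I(x)=0$ when $|I|>l$.

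Set $N_x(m)=\det(S+\mu L^m)f_m(x)$, which has the sign of $f_m(x)$. In the eigenbasis, $N_x(m)$ is the expression (4) for the full index set, with $\mu\lambda_k^m$ added to the $k$th diagonal entry. Expanding in these additions gives

$$N_x(m)=\sum_{I\ni1,\ |I|\le l}c_I(x)\prod_{k\notin I}\mu\lambda_k^m. \tag{5}$$

**Proposition 1.** *We have $V(n,l)=O(l\log(en/l))$ and $V(n,2)\le\log_2n+\log_2\log_2n+O(1)$.*

*Proof.* By Rolle's theorem and induction, a linear combination of $T$ real exponentials either vanishes identically or has fewer than $T$ real zeros. In (5), $T\le\sum_{j<l}\binom{n-1}{j}\le(en/l)^l$, and $T\le n$ when $l=2$. Apply (2). □

## 3 Lower Bounds by Prescribing the Green's Function

We first show that a prescribed sum of rank one matrices can be placed inside a Green's function. Let $J=\mathbf 1\mathbf 1^T$.

**Lemma 2.** *Let $v_1,\dots,v_R\in\mathbb R^p$, let $n\ge p+R+1$, and let $\eta>0$ satisfy $\eta^2(p+1)\sum_k\|v_k\|^2\le1$. Given $\lambda_1,\dots,\lambda_R\in[1-\frac1{2n},1]$, there is a graph on $n$ vertices such that, on the first $p$ vertices,*

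$$G_m=I-J/n+\eta^2\sum_{k=1}^R(\lambda_k^{-m}-1)v_kv_k^T\quad\text{for all }m. \tag{6}$$

*All degrees equal one, and every entry of $W$ is within $\max_k(1-\lambda_k)$ of $1/n$.*

*Proof.* Extend $\eta v_k$ by a constant on the last $n-p$ coordinates, to obtain $u_k\in\mathbf 1^\perp$. Then $\|u_k\|^2\le\eta^2(p+1)\|v_k\|^2$, so the Gram matrix $U$ of these vectors satisfies $U\preceq I$.

The vectors with sum zero supported on the last $n-p$ coordinates form a space of dimension at least $R$. This space is orthogonal to every $u_k$. Choose vectors $u_k'$ in it with Gram matrix $I-U$. The vectors $\psi_k=u_k+u_k'$ are then orthonormal and orthogonal to $\mathbf 1$. Put

$$W=J/n+\sum_k(1-\lambda_k)\psi_k\psi_k^T.$$

The sum has operator norm $\max_k(1-\lambda_k)$, which gives the bound on the entries and their positivity. Since $W\mathbf 1=\mathbf 1$, we have $L=I-W$. This matrix has eigenvalue $\lambda_k$ on $\psi_k$, and eigenvalue one on the orthogonal complement of $\mathbf 1,\psi_1,\dots,\psi_R$. This gives (6). □

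These graphs have self-loops and $D=I$, so the four Laplacians compared by Zhou and Belkin (2011) coincide on them.

### 3.1 Two Labels

**Theorem 3.** *For all large $n$, $V(n,2)\ge\lfloor\log_2n\rfloor-1$. There is also an instance with $n$ vertices and two labels whose VC dimension remains at least $\lfloor\frac13\log_2n\rfloor$ whenever each weight is changed by at most $e^{-n}$. Integer orders suffice in both cases.*

*Proof.* Call the labeled vertices $+$ and $-$, with labels $1$ and $-1$. In (3), $\alpha$ is a positive multiple of $(1,-1)$. Adding the two equations determines $c$, and shows that $f_m(x)$ has the sign of

$$T_m(x)=G_m(x,+)-G_m(x,-)-\tfrac12\big(G_m(+,+)-G_m(-,-)\big).$$

Let $M=2^\nu\le n/2$. Let $(s_{ij})_{i\le\nu}$, for $j=1,\dots,M$, run through all sign patterns. Apply Lemma 2 on the vertices $+,-,x_1,\dots,x_\nu$, with

$$v_j=(1,-1,s_{1j}e^{-2j^2},\dots,s_{\nu j}e^{-2j^2}),\qquad\lambda_j=e^{-4j/n^3},\qquad\eta^2=n^{-3}.$$

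For $m=an^3$ with $a\in\{1,\dots,M\}$,

$$T_m(x_i)=2\eta^2\sum_js_{ij}(e^{4aj}-1)e^{-2j^2}.$$

The summand $j=a$ has absolute value at least $0.98e^{2a^2}$. The other summands have total absolute value at most

$$e^{2a^2}\sum_{j\ne a}e^{-2(j-a)^2}\le0.28e^{2a^2}. \tag{7}$$

Thus $s_{ia}T_m(x_i)\ge n^{-3}$, and $x_1,\dots,x_\nu$ are shattered.

Now let $M\le n^{1/3}$, and change each weight by at most $e^{-n}$. The Laplacian changes by at most $2ne^{-n}$ in norm. On $\mathbf 1^\perp$, both the old and the new inverse have norm at most $e^{5M/n^3}$. By telescoping, for integers $m\le Mn^3$ the matrix $G_m$ changes in norm by at most

$$m\,e^{5M(m+1)/n^3}\cdot2ne^{-n}\le2n^5e^{10n^{2/3}-n}=o(n^{-3}).$$

All the signs are therefore preserved. □

### 3.2 Branching Programs

A *program* is a finite layered directed graph with one source in layer zero and several sinks, called outputs. Every edge goes from a layer to the next, and parallel edges are allowed. An edge $e$ has weight $w_e(\tau)=b_e\exp(\theta_e\tau)$, with real $b_e\ne0$ and $\theta_e$.

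The *value* $P_x(\tau)$ at an output $x$ is the sum, over paths from the source to $x$, of the product of the edge weights.

**Theorem 4.** *Consider a program with $\nu$ outputs, $r$ other nodes and $R$ edges. Let $\mathcal T$ be a finite set of positive rationals at which no output value is zero. Let $q\ge1$ and $n\ge2r+R+q\nu+2$.*

*There are an instance with $n$ vertices and $r+1$ labels, and an integer $Q$ with $Q\mathcal T\subset\mathbb N$, having the following property. Each output $x$ has $q$ unlabeled copies $x'$, and*

$$h_{Q\tau}(x')=\operatorname{sign}P_x(\tau)\qquad\text{for all }\tau\in\mathcal T.$$

*Proof.* We choose four large parameters $\rho,\Gamma,\Theta,Q$, in this order.

*Step 1: the program as a matrix inverse.* Let $\mathcal N$ be the set of nodes that are not outputs, and let $s$ be the source. Write $\mathbf e_u$ for the coordinate vector of a node. For an edge $e$ from $u$ to $u'$, put $z_e=\mathbf e_u-\operatorname{sign}(b_e)\mathbf e_{u'}$. Define

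$$C(\tau)=\rho\sum_{u\in\mathcal N}\mathbf e_u\mathbf e_u^T-H(\tau),\qquad H(\tau)=-\sum_e|w_e(\tau)|\,z_ez_e^T.$$

The block $C_{\mathcal{NN}}$ is positive definite. An off-diagonal entry of $H$ is the total weight of the edges between the two nodes.

Let the output $x$ lie in layer $a$. Each step along a nonzero entry of $H$ advances by at most one layer. So every walk from $s$ to $x$ has at least $a$ steps, and those with exactly $a$ steps are the directed paths. The Neumann series gives

$$g_\tau(x):=-C_{x\mathcal N}C_{\mathcal{NN}}^{-1}\mathbf e_s
=\sum_{j\ge0}\rho^{-j-1}H_{x\mathcal N}H_{\mathcal{NN}}^j\mathbf e_s
=\rho^{-a}P_x(\tau)+O(\rho^{-a-1}).$$

Fix $\rho$ so large that $g_\tau(x)$ has the sign of $P_x(\tau)$ for all outputs and all $\tau\in\mathcal T$.

*Step 2: binary labels.* Replace $s$ by two vertices $+$ and $-$, with labels $1$ and $-1$. Give the other nodes of $\mathcal N$ arbitrary labels in $\{\pm1\}$. Replace each output by $q$ unlabeled copies. This gives $p=r+1+q\nu$ vertices.

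Define a linear map $E$ from vectors on the nodes to vectors on these vertices by

$$(Ev)(\pm)=\pm v(s),\qquad (Ev)(u)=\Gamma v(u)\ \ (u\in\mathcal N\setminus\{s\}),\qquad (Ev)(x')=-v(x).$$

Consider (3) with $\Sigma(\tau)=EC(\tau)E^T$. Put $\beta_s=\alpha_+-\alpha_-$ and $\beta_u=\Gamma\alpha_u$ for $u\ne s$. The map $\alpha\mapsto\beta$ is a bijection from $\mathbf 1^\perp$ onto $\mathbb R^{\mathcal N}$, and $\alpha^T\Sigma_{LL}\alpha=\beta^TC_{\mathcal{NN}}\beta$. Hence $\Sigma_{LL}$ is positive definite on $\mathbf 1^\perp$. The equations become

$$c\pm(C_{\mathcal{NN}}\beta)_s=\pm1,\qquad c+\Gamma(C_{\mathcal{NN}}\beta)_u=y_u.$$

It follows that $c=0$ and $C_{\mathcal{NN}}\beta=\mathbf e_s+O(1/\Gamma)$. The prediction at $x'$ is $-C_{x\mathcal N}\beta$, which tends to $g_\tau(x)$ as $\Gamma\to\infty$. Fix $\Gamma$ so large that all the signs agree.

*Step 3: the graph.* By construction, $\Sigma(\tau)=\sum_{k=1}^{r+R}e^{\theta_k\tau}v_kv_k^T$ for fixed vectors $v_k\in\mathbb R^p$ and real numbers $\theta_k$. Fix $\eta$ as in Lemma 2 and put $\lambda_k=\exp(-(\Theta+\theta_k)/Q)$.

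If $\Theta\ge\max_k|\theta_k|$ and $Q$ is large, the lemma gives a graph. On its first $p$ vertices,

$$\eta^{-2}e^{-\Theta\tau}(G_{Q\tau}+\mu I)=\Sigma(\tau)+O(e^{-\Theta\tau}),$$

with a constant independent of $\Theta$ and $Q$. By continuity and scale invariance of (3), all the required signs hold once $\Theta$ is large. Finally, take $Q$ to be a sufficiently large common multiple of the denominators in $\mathcal T$. □

As $Q\to\infty$, the weights tend to $1/n$. Distances sufficiently close to those of a regular simplex are Euclidean. Since self-loops do not affect $D-W$, the same Laplacian arises from Gaussian weights on $n$ points in $\mathbb R^{n-1}$.

### 3.3 Many Labels

We now build a small program that reads many digits of $\tau$. Fix $k\ge1$ and put

$$B=2^k,\qquad P=2^kB,\qquad\mathcal T=\{(a+\tfrac12)B^{-k}:a=0,\dots,B^k-1\}.$$

Let $d_j(\tau)$ be the $j$th digit of $\tau$ in base $B$, and let $s_j(\tau)=\sum_{i\le j}d_i(\tau)B^{-i}$.

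A *block* of length $\ell$ has $\ell+1$ layers, each a copy of the nonnegative integers. Position $p$ is joined to the positions $p+t$, $0\le t<B$, in the next layer. Each edge has a score that is affine in $\tau$, and scores add along paths.

**Lemma 5.** *For $0\le j\le k$, $\kappa\in\mathbb R$ and $\gamma>0$, there are a block of length $2^j-1$ and functions $c,\delta$ on $\mathcal T$ with the following property.*

*For every $\tau\in\mathcal T$ and every start $0\le b\le P-2^jB$, one path from $b$ across the block beats all others from $b$ by at least $\gamma$. It ends at $b+\delta(\tau)$ and has score*

$$\kappa b\,s_j(\tau)+c(\tau).$$

*If $j\ge1$, its middle step has $t=d_j(\tau)$.*

*Proof.* For $j=0$ use the block with no edges. For $j\ge1$ put

$$K=2B^k(\gamma+|\kappa|P),\qquad\gamma'=\gamma+(K+|\kappa|)P.$$

Concatenate three parts:

1. the block with parameters $(j-1,\kappa+K,\gamma')$;
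2. one step, in which $p\to p+t$ has score $K\big(t\tau-B^{-j}t(t+1)/2\big)+\kappa B^{-j}pt$;
3. the block with parameters $(j-1,-K,\gamma)$.

Every path from $b$ enters the third part at a position at most $P-2^{j-1}B$. The induction hypothesis therefore applies to both smaller blocks.

Suppose the middle step starts at $p$. The best score of the third part from $p+t$ is $-K(p+t)s_{j-1}$, plus a function of $\tau$ alone. Replacing $t-1$ by $t$ thus changes the best remaining score by

$$K(\tau-s_{j-1}-tB^{-j})+\kappa B^{-j}p. \tag{8}$$

The expression in parentheses is an odd multiple of $B^{-k}/2$, and it is positive exactly when $t\le d_j$. By the choice of $K$, (8) is at least $\gamma$ for $t\le d_j$ and at most $-\gamma$ otherwise. So $t=d_j$ wins by at least $\gamma$.

Up to a function of $\tau$, the best score from $p$ onward is $p(\kappa B^{-j}d_j-Ks_{j-1})$. This varies by at most $(K+|\kappa|)P$ over the possible positions $p$. Any departure from the best path of the first part therefore loses at least $\gamma$ overall.

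That path ends at $b$ plus a function of $\tau$, so the same holds for the full best path. The coefficient of $b$ in its score is

$$(\kappa+K)s_{j-1}+\kappa B^{-j}d_j-Ks_{j-1}=\kappa s_j.\qquad\square$$

**Theorem 6.** *For all large $n$ and all $2\le l\le n$,*

$$V(n,l)=\Omega(\log n+\log^2l),$$

*even if only integer orders are allowed. Some instance with $n$ vertices has a vertex with $n^{\Omega(\log n)}$ flips along the integer orders.*

*Proof.* For each pair $1\le i,j\le k$, take the block with parameters $(j,0,\gamma)$, where $\gamma=2^k\log B$. Keep only the nodes reachable from position zero, and replace each score by its exponential. In the middle step, negate the weight whenever the $i$th binary digit of $t$ is zero. Join the last layer to an output by edges of weight one.

There are fewer than $e^\gamma$ paths, so the best path outweighs all the others together. The output is therefore nonzero, and it is positive exactly when the $i$th binary digit of $d_j(\tau)$ is one.

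Identify the sources of these $k^2$ programs. As $\tau$ runs through $\mathcal T$, the $\nu=k^2$ outputs take every sign pattern once. The output for the last binary digit alternates at every step.

The combined program has $r+1\le k^28^k$ and $R\le k^216^k$. By Theorem 4 with $q=1$, it can be realized on any number of vertices that is at least $4k^216^k$. For large $l$, take $k=\lfloor\frac15\log_2l\rfloor$, so that $4k^216^k\le l$. This gives $V(n,l)\ge k^2$, and Theorem 3 gives the term $\log n$. Taking $l=n$ gives $2^{k^2}-1=n^{\Omega(\log n)}$ flips. □

The next corollary applies to any method of selection, including one that chooses its own queries and need not return one of the $h_m$.

**Corollary 7.** *Let $n$ be large and $\nu=\lfloor\frac15\log_2n\rfloor^2$. There are an instance with $n$ vertices and a random integer $m_*$ with the following property. Let $h_{m_*}$ give the true labels of the unlabeled vertices. Any algorithm that knows the instance and queries at most $\nu/10$ of these labels misclassifies at least $n/5$ vertices, with probability at least $1-e^{-\nu/20}$.*

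*Proof.* Use the program above with $q=\lfloor0.9n/\nu\rfloor$, so that there are at least $0.8n$ copies of outputs. Let $m_*=Q\tau$, with $\tau$ uniform on $\mathcal T$. The $\nu$ groups of copies then receive independent uniform signs.

By Hoeffding's inequality, a fixed classifier errs on less than a quarter of the copies with probability at most $e^{-\nu/8}$. Conditional on its internal randomness, the algorithm has at most $2^{\nu/10}$ possible outputs. Finally, $2^{\nu/10}e^{-\nu/8}\le e^{-\nu/20}$. □

## 4 Analysis for Perturbed Weights

When $l$ is proportional to $n$, Proposition 1 allows exponentially many flips. In this section, we show that a small amount of noise leaves only polynomially many. The next theorem covers, for example, independent weights that are uniform on arbitrary subintervals of $[0,1]$ of length $\sigma$.

**Theorem 8.** *Let $n\ge2$ and $0<\sigma\le1$. Suppose the weights $(w_{ij})_{i<j}$ lie in $[0,1]$ and have a joint density bounded by $\sigma^{-n(n-1)/2}$. Let $L=D-W$.*

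*With probability at least $1-e^{-n}$, simultaneously for all labeled sets and all labels, every unlabeled vertex has $O(n^6\log^2(n/\sigma))$ flips on $[1,\infty)$. On this event, every instance on the graph has VC dimension*

$$O\big(\log n+\log\log(e/\sigma)\big).$$

*Proof.* Let $A=C_0n^3\log(n/\sigma)$, where $C_0$ is a large constant.

*Step 1: separating eigenvalues from eigenvectors.* The map from weights to $L$ is a linear bijection onto the symmetric operators on $\mathbf 1^\perp$. It does not decrease lengths when the target has the Frobenius norm, so the density of $L$ obeys the same bound. Almost surely the eigenvalues $\lambda_2,\dots,\lambda_n$ lie in $(0,n]$.

Let $\pi$ be the product of Lebesgue measure on $(0,n]^{n-1}$ and the Haar probability measure on orthonormal bases of $\mathbf 1^\perp$. By the Weyl integration formula (Anderson et al., 2010), Lebesgue measure on these operators is the image of

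$$a_n\prod_{2\le i<j}|\lambda_i-\lambda_j|\,d\pi,\qquad a_n\le e^{O(n^2)}.$$

Thus, for every event $\mathcal E$ determined by $L$,

$$\Pr(\mathcal E)\le(Cn/\sigma)^{n^2}\pi(\mathcal E). \tag{9}$$

*Step 2: three nondegeneracy conditions.* Write the term of (5) indexed by $I$ as $T_I(m)=c_I(x)\mu^{n-|I|}e^{\theta_Im}$, where $\theta_I=\sum_{k\notin I}\log\lambda_k$. We require the following for all $X_L,y,x$ and all index sets containing $1$.

- **(a)** Either $c_I(x)=0$ for every eigenbasis, or $|c_I(x)|\ge e^{-A}$.
- **(b)** If $I\ne I'$, then $|\theta_I-\theta_{I'}|\ge e^{-A}$.
- **(c)** For every integer $1\le i\le3A$, we have $|N_x(2^i)|\ge e^{-A}|T_I(2^i)|$.

There are at most $Ae^{O(n)}$ individual conditions. We bound the $\pi$-measure on which each fails.

For (a), let $\Psi$ have the columns $\mathbf 1$ and $(nI-J)\xi_j$, $1\le j<|I|$, where $nI$ is $n$ times the identity and the $\xi_j$ are independent standard Gaussian vectors. Its column space has the law of $\operatorname{span}\{\phi_k:k\in I\}$ under Haar measure. A change of basis multiplies (4) by the square of its determinant. Hence $c_I(x)$ has the law of

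$$p(\xi)/\det(\Psi^T\Psi),$$

where $p$ is (4) evaluated on the columns of $\Psi$.

The polynomial $p$ has integer coefficients and degree at most $2n$. If $p\equiv0$, the first alternative in (a) holds. Otherwise $\mathbb Ep^2\ge1$, because a coefficient of top degree is also a coefficient in the expansion in products of monic Hermite polynomials.

For a nonzero polynomial of degree at most $d$ in standard Gaussians, the inequality of Carbery and Wright (2001) states that

$$\Pr\big(|p|\le t(\mathbb Ep^2)^{1/2}\big)\le Cd\,t^{1/d}.$$

Also $\mathbb E\det(\Psi^T\Psi)\le n^{3n}$, by Hadamard's inequality. Failure of (a) requires $|p|\le e^{-A/2}$ or $\det(\Psi^T\Psi)\ge e^{A/2}$. Its $\pi$-measure is therefore at most

$$n^n\big(Cne^{-A/(4n)}+n^{3n}e^{-A/2}\big).$$

For (b), choose an index in exactly one of $I,I'$ and fix all the other eigenvalues. Failure confines the remaining eigenvalue to an interval of length at most $2ne^{-A}$. Its measure is at most $2n^ne^{-A}$.

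For (c), fix the eigenbasis and $m\ge1$, and put $\zeta=e^{-A/n}$. The function $N_x(m)$ is affine in each variable $t_k=\mu\lambda_k^m$. Write it as $t_nU_1+U_0$, and fix the other variables. The inequality

$$|t_nU_1+U_0|<\zeta\max(|t_nU_1|,|U_0|)$$

forces $1-\zeta<t_n|U_1/U_0|<(1-\zeta)^{-1}$. Since $m\ge1$, it confines $\lambda_n$ to an interval of length at most $2n\zeta$.

Now repeat the argument with $U_1$ if the monomial $T_I$ contains $t_n$, and with $U_0$ otherwise. After $n-1$ steps we get $|N_x(m)|\ge\zeta^{n-1}|T_I(m)|$, outside a set of measure at most $2n^n\zeta$.

By (9), the probability that any condition fails is at most

$$(Cn/\sigma)^{n^2}A\,n^{O(n)}e^{-A/(4n)}.$$

This is at most $e^{-n}$ when $C_0$ is large.

*Step 3: counting zeros.* Assume (a)–(c). If all terms of (5) vanish, there are no flips. Otherwise let $I_*$ have the largest $\theta_I$ among the nonzero terms. The function $F(z)=N_x(z)/T_{I_*}(z)$ is entire.

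We have $|c_I(x)|\le\sqrt n$ and $2^n\sqrt n\,e^{n|\log\mu|}\le e^A$. Conditions (a) and (b) then give

$$|F(z)-1|\le\exp\big(2A-e^{-A}\operatorname{Re}z\big)\qquad(\operatorname{Re}z\ge0).$$

In particular, $F$ has no real zero larger than $2Ae^A$.

For $1\le i\le3A$, condition (c) gives $|F(2^i)|\ge e^{-A}$. Apply Jensen's formula on the disk with center $2^i$ and radius $2^i$. The number of zeros in the concentric disk of half the radius is at most

$$\log_2\big((1+e^{2A})e^A\big)\le5A.$$

The smaller disk contains $[2^{i-1},2^i]$, and these intervals cover $[1,2Ae^A]$. So there are at most $15A^2$ zeros in $[1,\infty)$, and at most $30A^2$ flips. The bound on the VC dimension follows from (2). □

For $\sigma=e^{-n}$ the bound is $O(\log n)$. The second part of Theorem 3 shows that this is sharp.

## 5 Validation, the Permanent and Real Zeros

It remains to compare the worst-case bounds $\Omega(\log^2n)$ and $O(n)$ for $V(n)$.

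Let $\operatorname{dc}(N)$ be the least size of a square matrix of complex affine forms whose determinant is the $N\times N$ permanent. Valiant's conjecture asserts that $\operatorname{dc}(N)$ is not polynomially bounded. We use two standard results.

- Let $g(z,a)$ have a real arithmetic formula of size $s$, with at most $s$ variables $a_j$. The sum of $g(z,a)$ over all $a_j\in\{0,1\}$ is the permanent of a matrix of size $s^{O(1)}$, whose entries are real constants or variables $z_j$ (Valiant, 1979; Bürgisser, 2000).
- The $s\times s$ determinant has a layered branching program with $O(s)$ layers and $s^{O(1)}$ nodes and edges. Its edge weights are constants or signed matrix entries (Mahajan and Vinay, 1997).

**Theorem 9.** *There are a constant $c>0$ and an integer $C$ such that, for all large $N$,*

$$V\big(\operatorname{dc}(N)^C\big)\ge N^c.$$

*Consequently, $V(n)=n^{o(1)}$ implies Valiant's conjecture, and $V(n)=(\log n)^{O(1)}$ implies $\operatorname{dc}(N)\ge\exp(N^{\Omega(1)})$. The same holds if $V$ is defined using only integer orders.*

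*Proof.* Let the indices $i,j,k$ range over $0,\dots,\nu-1$, and define

$$P_i(z)=\sum_{a\in\{0,1\}^\nu}(2a_i-1)\prod_j(1-a_j+a_jz_j)\prod_{j,k}\big(1-a_ja_k+a_ja_ke^{-2^{j+k+1}}\big).$$

Identify $a$ with the integer $\sum_j2^ja_j$, and substitute $z_j=\exp(2^{j+2}(\tau-1))$. The result is

$$e^{2(\tau-1)^2}\sum_{a=0}^{2^\nu-1}(2a_i-1)e^{-2(a-\tau+1)^2}.$$

For $\tau\in\mathcal T=\{1,\dots,2^\nu\}$, the term $a=\tau-1$ dominates, as in (7). Thus the values $P_i$ are nonzero and take all sign patterns on $\mathcal T$.

The summand defining $P_i$ has a formula of size $O(\nu^2)$. If $\nu=\lceil N^c\rceil$ with $c$ small enough, each $P_i$ is therefore an $N\times N$ permanent. So it is a determinant of size $\operatorname{dc}(N)$ with entries affine in $z$.

Convert this determinant to a branching program. Split every node into a real and an imaginary part, and retain the real part of the output. Each edge weight is now a real affine form in $z$, and it can be replaced by at most $\nu+1$ parallel edges with exponential weights in $\tau$.

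Identify the sources of the $\nu$ programs. Since $\operatorname{dc}(N)\ge N$, the total size is $\operatorname{dc}(N)^{O(1)}$. Theorem 4 completes the proof. □

There is an obstacle in the other direction too. The real $\tau$-conjecture of Koiran (2011) concerns a nonzero sum of $a$ products of $b$ real univariate polynomials, each with at most $t$ monomials. It asserts that the number of distinct real zeros is bounded by a polynomial in $a,b,t$.

**Proposition 10.** *If the real $\tau$-conjecture holds, then $V(n,l)=O(\sqrt l\log n)$.*

*Proof.* The linear system in (3) has negative determinant. Bordering its matrix with the column $(y,0)$ and the row $(\Sigma_{xL},1)$ gives a determinant of size $l+2$ with the sign of $f_m(x)$. Each entry is a sum of at most $n$ exponentials in $m$.

Cut a branching program for this determinant into $O(\sqrt l)$ segments of length $O(\sqrt l)$, and sum over the nodes at the cuts. This gives a sum of $(l+2)^{O(\sqrt l)}$ products. Each product has $O(\sqrt l)$ factors, and each factor has $n^{O(\sqrt l)}$ exponential terms.

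Suppose $x$ has $Z$ flips. Subtracting a small positive constant from the determinant gives $Z$ strict sign changes. These persist when the exponents are replaced by nearby rationals with a common denominator $q$. Substitute $X=e^{m/q}$ and clear negative powers. The conjecture gives $Z\le n^{O(\sqrt l)}$, and (2) applies. □

## 6 Discussion

On general weighted graphs, no rule based on the graph and the training labels alone can choose a good order. Corollary 7 shows that even $o(\log^2n)$ further labels can be too few, although some order classifies the data perfectly. For slightly noisy weights, Theorem 8 shows that validation over all real orders has a guarantee of the same order as validation over polynomially many candidates.

The lower bounds are worst-case statements. Shattering $\nu$ vertices requires $2^\nu$ candidate orders, so they do not argue against validation over a short list such as $\{1,2,4,8,16\}$. The graphs are also not samples from a fixed low dimensional manifold.

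We have not determined $V(n)$. By Theorem 9, proving that our lower bound is sharp would give a stretched exponential lower bound for the determinantal complexity of the permanent. By Proposition 10, proving that the upper bound $O(n)$ is sharp would refute the real $\tau$-conjecture. Neither our constructions nor Theorem 8 cover unweighted nearest neighbor graphs, and it would be interesting to know whether their VC dimension is always $O(\log n)$.
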